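# A Sharp Threshold for Free Privacy in KL Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax KL error of estimating a distribution over $d$ symbols from $n\gg d$ samples under $\varepsilon$-differential privacy. Without privacy this error is $(1+o(1))\frac{d-1}{2n}$. Ye, Feldman and Talwar showed that, for constant $\varepsilon$, privacy alone forces an error of the same order. We ask whether privacy must therefore increase the leading constant, and find a phase transition. If every symbol is expected to appear at least once, privacy is free exactly when $\cosh\varepsilon\ge7$, that is, $\varepsilon\ge2.633\ldots$. We also determine, up to constant factors, the exponentially small cost just below this threshold. Over all distributions the threshold is strictly larger but still finite: an explicit $(\ln 40)$-private estimator has error at most $d/(2n)$ for all $n$ and $d$. These results rest on an exact characterization of the private minimax constant at every $\varepsilon$.

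## 1 Introduction

The KL divergence measures the excess log loss of an estimated distribution, and it is very sensitive to rare symbols. Rare symbols are also the ones whose counts a private algorithm distorts the most in relative terms. We study exactly how much this distortion costs.

**Definition 1 (Differential Privacy (DP) [DMNS06]).** An algorithm $\mathcal A$ on histograms is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in S]\le e^\varepsilon\Pr[\mathcal A(x')\in S]+\delta$ for all events $S$ and all $x,x'$ with $\|x-x'\|_1=1$. It is $\varepsilon$-DP if $\delta=0$.

**Problem Setting.** We use the model of Ye, Feldman and Talwar [YFT25]. For an unknown distribution $p$ on $[d]$, we observe independent counts $x_i\sim\mathrm{Poi}(np_i)$. For $b\ge0$, let $\Delta_b$ be the set of distributions with $np_i\ge b$ for all $i$. Thus $\Delta_0$ is the whole simplex, and in $\Delta_1$ every symbol is expected to appear at least once. Define

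$$\mathrm{opt}_b(n,d,\varepsilon,\delta)=\inf_{\mathcal A\text{ is }(\varepsilon,\delta)\text{-DP}}\ \sup_{p\in\Delta_b}\mathbb E\big[\mathrm{KL}(p\|\mathcal A(x))\big],$$

where $\varepsilon=\infty$ means no privacy constraint. In limits involving $n$, we fix $\varepsilon$ and $b$, and let $n/d\to\infty$ and $\delta\to0$. The alphabet size $d\ge2$ may be fixed or growing, and $\delta=0$ is allowed.

**Known Minimax Results (and Their Limitations).** For fixed $d$, Braess and Sauer [BS04] proved that the non-DP minimax error is $(\frac12+o(1))\frac{d-1}{n}$. The constant is delicate, as no add-constant estimator attains it [Kri98]. Under DP, the minimax error is $\Theta\big(\ln(1+\frac{d}{n\min\{\varepsilon,1\}})\big)$ [YFT25]. To our knowledge, the private constant was not known for any finite $\varepsilon$.

**Free Privacy.** We say that privacy is *free* on $\Delta_b$ at level $\varepsilon$ if the ratio of the DP and non-DP minimax errors tends to one. In total variation distance privacy is free at every fixed $\varepsilon$, because its cost is of lower order [DHS15, ASZ21]. In KL divergence, both the sampling error and the privacy lower bound of [YFT25] have order $d/n$. The rates therefore leave open whether privacy is ever free.

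**Our Main Contributions: Exact Constants and Thresholds**

- We characterize the leading constant of the DP minimax error for every $\varepsilon$ and $b$ (Theorem 2).
- For every $b\ge1$, privacy is free if and only if $\varepsilon\ge\varepsilon_*:=\operatorname{arccosh}7=2\ln(2+\sqrt3)$. Just below $\varepsilon_*$, the constant exceeds $\frac12$ by $\Theta\big(\exp(-2\pi\cdot3^{3/4}/\sqrt{\varepsilon_*-\varepsilon})\big)$ (Theorem 3).
- On the whole simplex, privacy is free if and only if $\varepsilon\ge\varepsilon_0$, for a constant with $\varepsilon_*<\ln16<\varepsilon_0\le\ln40$ (Theorem 4). We do not determine $\varepsilon_0$ in closed form.

### 1.1 Technical Contributions

**Reducing to a Single Noisy Count.** We show that, to leading order, the optimal estimator adds geometric noise and then smooths each count separately. The lower bound writes the KL error as an integral of one-sided testing errors, and the same noise is optimal for all of these tests.

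**A Second-Order Information Inequality.** On a symbol with expected count $\lambda$, the add-one estimator has normalized error about $\frac12-\frac1{12\lambda}$. Noise of variance $v$ adds about $\frac v{2\lambda}$. The two terms cancel at $v=\frac16$, which is the variance of geometric noise when $\cosh\varepsilon=7$. We prove a differential inequality showing that no estimator can absorb more noise than this.

**Certifying the Error Locally.** At the threshold there is no slack of order $1/\lambda$, yet we need error at most $\frac12$ for a continuum of means. We invert the noise and the Poisson sampling to reduce this to one elementary inequality per count.

### 1.2 Other Related Works

Geometric noise is universally optimal for a single count [GRS12]. It gives uniformly most powerful private tests [AS18] and solves monotone decision problems [SY22]. Our Lemma 6 is an instance of this known principle, proved by the testing argument of [AS18]. For histograms, no universally optimal mechanism exists [BN10]. The inversion of geometric noise in Lemma 10 is also known; see [GS10, HIPS26].

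Symbol-by-symbol analyses of the non-DP minimax error appear in [Kri98, BS04, Pan04]. Differential inequalities for the bias go back to Hodges and Lehmann [HL51], and eigenvalue problems govern second-order minimax risk in [Bic81, JM92]. The exponential scaling near our threshold has the form familiar from inverse-square potentials [KLSS09].

Among recent works, [Sha26] gives per-instance rates for non-DP add-constant estimators. The preprint [Cop26] finds a condition for free privacy in a different problem, that of releasing one synthetic sample.

## 2 The Exact DP Minimax Constant

**The One-Symbol Problem.** Put $r=e^{-\varepsilon}$. Let $Z$ be geometric noise, with

$$\Pr[Z=z]=\frac{1-r}{1+r}\,r^{|z|}\quad(z\in\mathbb Z),\qquad v:=\mathbb E Z^2=\frac{2r}{(1-r)^2}=\frac1{\cosh\varepsilon-1}.$$

For $\varepsilon=\infty$, set $Z=0$. Let $X\sim\mathrm{Poi}(\lambda)$ be independent of $Z$, with mass function $P_\lambda$, and let $Y=\max\{X+Z,0\}$. A *rule* is a map $a:\{0,1,\dots\}\to(0,\infty)$. Define

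$$\ell(\lambda,a)=\lambda\ln\frac\lambda a-\lambda+a,\qquad R_a(\lambda)=\mathbb E\,\ell(\lambda,a(Y)),\qquad c_b(\varepsilon)=\inf_a\sup_{\lambda\ge b}R_a(\lambda).$$

> **Algorithm 1: Smoothed Geometric Mechanism**
>
> **Inputs:** histogram $x$, privacy level $\varepsilon$, rule $a$.
>
> **Add noise:** $y_i=\max\{x_i+z_i,0\}$, where the $z_i$ are independent copies of $Z$.
>
> **Return** $\mathcal A(x)_i=a(y_i)/S$, where $S=\sum_j a(y_j)$.

The algorithm is $\varepsilon$-DP, since it post-processes the geometric mechanism. Expanding the definitions gives

$$n\,\mathrm{KL}(p\|\mathcal A(x))=\sum_i\ell(np_i,a(y_i))-\ell(n,S).\tag{1}$$

Since $\ell\ge0$, the expected error is at most $\frac1n\sum_iR_a(np_i)$.

**Theorem 2 (Exact Constant).** For every $\varepsilon\in(0,\infty]$ and $b\ge0$,

$$\mathrm{opt}_b(n,d,\varepsilon,\delta)=\big(c_b(\varepsilon)+o(1)\big)\frac{d-1}{n}.$$

The function $c_b$ is finite, non-increasing and right-continuous, and $c_b(\infty)=\frac12$.

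The proof is deferred to Appendix C. It follows that privacy is free exactly when $c_b(\varepsilon)=\frac12$.

## 3 The Threshold for Free Privacy

**Theorem 3 (Sharp Threshold).** Fix $b\ge1$. Then $c_b(\varepsilon)=\frac12$ if and only if $\cosh\varepsilon\ge7$. As $\varepsilon\uparrow\varepsilon_*$,

$$c_b(\varepsilon)-\frac12=\Theta\left(\exp\left(-\frac{2\pi}{\sqrt{v-1/6}}\right)\right),$$

with constants depending only on $b$.

The form stated in the introduction follows from $v-\frac16=3^{-3/2}(\varepsilon_*-\varepsilon)+O((\varepsilon_*-\varepsilon)^2)$. The lower and upper bounds are proved in Appendices D and E.

**Lower Bounds.** The threshold is the same for every fixed $b\ge1$. The reason is that the obstruction is spread over many scales: our proof uses expected counts ranging from a constant up to order $\exp(2\pi/\sqrt{v-1/6})$. An estimator can postpone the cost of the noise by varying its bias across scales, but only over a range of this size.

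### 3.1 An Optimal "Almost Add-One" Estimator

At $\varepsilon=\varepsilon_*$, use Algorithm 1 with

$$a_*(0)=1,\qquad a_*(y)=y+1+\frac1{11(y+1)}-\frac1{66\,y(y+1)(y+2)}\quad(y\ge1).\tag{2}$$

**Optimality Guarantee.** We prove that $R_{a_*}(\lambda)\le\frac12$ for all $\lambda\ge1$. By (1), this private estimator has error at most $d/(2n)$ on $\Delta_1$, for all $n$ and $d$.

### 3.2 Arbitrarily Rare Symbols

**Theorem 4 (Whole Simplex).** There is $\varepsilon_0\in(\ln16,\ln40]$ such that $c_0(\varepsilon)=\frac12$ if and only if $\varepsilon\ge\varepsilon_0$. At $\varepsilon=\ln40$, Algorithm 1 with

$$a(0)=0.462,\quad a(1)=1.995,\quad a(2)=2.692,\quad a(y)=y+0.7\ \ (y\ge3)\tag{3}$$

has expected KL error at most $d/(2n)$, for all $n$, $d$ and $p$.

### 3.3 Comparison to Prior Minimax Results

The rule (3) is close to the non-DP rule of [BS04], which uses $\frac12$, $2$, and then $y+\frac34$. The rate-optimal add-constant DP estimator of [YFT25] gives every symbol weight at least one. Its constant on a point mass is therefore at least $1$, for every $\varepsilon$.

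A phase transition also occurs without Poisson sampling.

**Proposition 5 (Fixed Sample Size).** Suppose there are exactly $n$ i.i.d. samples, and neighboring datasets differ by replacing one sample. Then $\frac n{d-1}$ times the DP minimax error on $\Delta_b$ lies between $c_b(\varepsilon)-o(1)$ and $c_b(\varepsilon/2)+o(1)$. For $d=2$ it tends to $c_b(\varepsilon)$.

In particular, for a coin with bias in $[\frac1n,1-\frac1n]$, privacy in this model is free exactly when $\cosh\varepsilon\ge7$.

## 4 Conclusion

Above a finite privacy level, DP leaves the leading minimax KL error unchanged. This is a worst-case statement, and privacy may still increase the error on individual instances. We leave open the exact value of $\varepsilon_0$, and the exact threshold under replacement for $d\ge3$.

## References

- [AS18] J. Awan and A. Slavković. Differentially private uniformly most powerful tests for binomial data. NeurIPS, 2018.
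- [ASZ21] J. Acharya, Z. Sun and H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
- [Bic81] P. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist., 1981.
- [BN10] H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS, 2010.
- [BS04] D. Braess and T. Sauer. Bernstein polynomials and learning theory. J. Approx. Theory, 2004.
- [Cop26] Copying up to coincidence: sharp prices of novelty and privacy in generative sampling. arXiv:2612.11857.
- [DHS15] I. Diakonikolas, M. Hardt and L. Schmidt. Differentially private learning of structured discrete distributions. NeurIPS, 2015.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- [GRS12] A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. SIAM J. Comput., 2012.
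- [GS10] M. Gupte and M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS, 2010.
- [HIPS26] Q. Hillebrand, J. Imola, R. Pagh and S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.
- [HL51] J. Hodges and E. Lehmann. Some applications of the Cramér–Rao inequality. Second Berkeley Symposium, 1951.
- [JM92] I. Johnstone and B. MacGibbon. Minimax estimation of a constrained Poisson vector. Ann. Statist., 1992.
- [KLSS09] D. Kaplan, J.-W. Lee, D. Son and M. Stephanov. Conformality lost. Phys. Rev. D, 2009.
- [Kri98] R. Krichevskiy. Laplace's law of succession and universal encoding. IEEE Trans. Inf. Theory, 1998.
- [Pan04] L. Paninski. Variational minimax estimation of discrete distributions under KL loss. NeurIPS, 2004.
- [Sha26] Z. Shang. Instance-specific sharp convergence rate of the add-λ estimator via feature space decomposition. arXiv:2611.01828.
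- [SY22] I. Schmutte and N. Yoder. Information design for differential privacy. arXiv:2202.05452.
- [YFT25] J. Ye, V. Feldman and K. Talwar. Instance-optimality for private KL distribution estimation. arXiv:2505.23620.

## A Tools for Lower Bounds

We use two elementary identities. The first is

$$\ell(\lambda,a)=\int_0^\infty\ell_s(\lambda,a)\,ds,\qquad \ell_s(\lambda,a):=\Big(1-\frac\lambda s\Big)\big(\mathbf 1_{a>s}-\mathbf 1_{\lambda>s}\big)\ge0.\tag{4}$$

The second holds for a nonnegative random variable $W$ with finite mean:

$$\mathbb E\,\ell(W,a)=\mathbb E\,\ell(W,\mathbb EW)+\ell(\mathbb EW,a).\tag{5}$$

Given a finitely supported prior $\mu$, draw $\lambda\sim\mu$ and then $X,Z,Y$ as in Section 2. By (5), the Bayes estimate is $a_\mu(Y)=\mathbb E[\lambda\mid Y]$. Write $B_\varepsilon(\mu)=\mathbb E\,\ell(\lambda,a_\mu(Y))$.

**Lemma 6 (Optimality of Geometric Noise).** Fix $\mu$, $\varepsilon$ and $s>0$. There is a constant $C$ such that every $(\varepsilon,\delta)$-DP estimate $\hat a$ computed from the count $X$ satisfies

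$$\mathbb E\,\ell_s(\lambda,\hat a)\ge\mathbb E\,\ell_s(\lambda,a_\mu(Y))-C\delta.$$

*Proof.* Let $\phi(x)=\Pr[\hat a>s\mid X=x]$ and $w(x)=\mathbb E_\mu[(1-\lambda/s)P_\lambda(x)]$. Up to a term that does not depend on $\hat a$, the left side is $\sum_xw(x)\phi(x)$.

Among tests based on $X+Z$, this sum is minimized by accepting when $\mathbb E[\lambda\mid X+Z]>s$. This settles the case $\varepsilon=\infty$. For finite $\varepsilon$, the conditional mean equals $a_\mu(Y)$, because every outcome $X+Z\le0$ has likelihood proportional to $r^X$. It thus suffices to match $\phi$, up to $C\delta$, by a test based on $X+Z$.

The sequence $x!\,s^{-x}w(x)$ has increments $-\mathbb E_\mu[(1-\lambda/s)^2(\lambda/s)^xe^{-\lambda}]\le0$. If $w\ge0$ everywhere, the test that never accepts suffices. Otherwise there is $k$ such that $w(x)\ge0$ for $x<k$ and $w(x)<0$ for $x\ge k$.

Let $\Phi(u)=\min\{u/r,\,1-r(1-u)\}$. This is an increasing bijection of $[0,1]$, and both it and its inverse are $e^\varepsilon$-Lipschitz. Privacy gives $\phi(x+1)\le\Phi(\phi(x))+\delta$.

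Let $F$ interpolate $j\mapsto\Pr[Z\le j]$ linearly between integers. Direct substitution gives $F(t+1)=\Phi(F(t))$ at integers. The only kink of $\Phi$ is at $r/(1+r)=F(-1)$, so this identity holds for all real $t$.

Choose $t\in[-\infty,\infty]$ with $F(k-t)=\phi(k)$. Then $\phi^*(x)=F(x-t)$ is the acceptance probability of a randomized threshold test based on $x+Z$. Put $\delta_x=\delta|x-k|e^{\varepsilon|x-k|}$. Induction outward from $k$ gives $\phi(x)\le\phi^*(x)+\delta_x$ for $x\ge k$, and $\phi(x)\ge\phi^*(x)-\delta_x$ for $x\le k$. Hence

$$\sum_xw(x)\phi(x)\ge\sum_xw(x)\phi^*(x)-\sum_x|w(x)|\delta_x.$$

The last sum is $O(\delta)$, since Poisson variables have all exponential moments. ∎

**Lemma 7 (Least Favorable Priors).** We have $c_b(\varepsilon)=\sup_\mu B_\varepsilon(\mu)$, where $\mu$ ranges over finitely supported priors on $[b,\infty)$. Moreover, $c_b$ is non-increasing and right-continuous.

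*Proof.* The inequality $\ge$ is immediate. For the converse, let $0<c<c_b(\varepsilon)$. The sets $\{a:R_a(\lambda)\le c\}$, for $\lambda\ge b$, have empty intersection. They are closed under pointwise convergence, by Fatou's lemma. The set for $\lambda=b+1$ is compact, because it confines each $a(y)$ to a compact subinterval of $(0,\infty)$. So the sets for some $\lambda_1,\dots,\lambda_m$ already have empty intersection.

The vectors in $\mathbb R^m$ that dominate some $(R_a(\lambda_j))_j$ form a nonempty convex set, which is disjoint from $(-\infty,c]^m$. A separating hyperplane gives a prior $\mu$ on the $\lambda_j$ such that $\int R_a\,d\mu\ge c$ whenever all $R_a(\lambda_j)$ are finite. For $\eta>0$, the rule $a_\mu+\eta$ has finite risks and average risk at most $B_\varepsilon(\mu)+\eta$. Thus $B_\varepsilon(\mu)\ge c$.

Now let $\varepsilon<\varepsilon'$. An $\varepsilon$-DP estimate is $\varepsilon'$-DP, so Lemma 6 and (4) give $B_\varepsilon\ge B_{\varepsilon'}$. Conversely, an $\varepsilon'$-DP estimate is $(\varepsilon,e^{\varepsilon'}-e^\varepsilon)$-DP. Lemma 6 and Fatou's lemma then give $\liminf_{\varepsilon'\downarrow\varepsilon}B_{\varepsilon'}(\mu)\ge B_\varepsilon(\mu)$. Take suprema over $\mu$. ∎

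## B Useful Lemmas for Poisson and Geometric Random Variables

Constants in Lemmas 8 and 9 depend on $\varepsilon$ only through $\min\{\varepsilon,1\}$. Write $R_+$ for the risk of the add-one rule $a(y)=y+1$, and let $\mathcal E=\{|X+Z-\lambda|\le\lambda^{3/4}\}$.

**Lemma 8.** The following hold for large $\lambda$.

1. A quantity bounded by a fixed polynomial in $\lambda,X,|Z|$ contributes $O(\lambda^{-10})$ to its expectation outside $\mathcal E$.
2. $R_+(\lambda)=\frac12+\frac{v-1/6}{2\lambda}+O(\lambda^{-3/2})$.
3. On $\mathcal E$, we have $|\mathbb E[Z\mid X+Z]|=O(\lambda^{-1/4})$.

*Proof.* Chernoff bounds give $\Pr[\mathcal E^c]\le e^{-\Omega(\sqrt\lambda)}$. Part 1 follows by Cauchy–Schwarz.

For part 2, put $U=X-\lambda+Z+1$. On $\mathcal E$ we have $Y+1=\lambda+U$, and

$$\ell(\lambda,Y+1)=\frac{U^2}{2\lambda}-\frac{U^3}{3\lambda^2}+\frac{U^4}{4\lambda^3}+O\Big(\frac{|U|^5}{\lambda^4}\Big).$$

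The moments are $\mathbb EU^2=\lambda+v+1$, $\mathbb EU^3=4\lambda+O(1)$, $\mathbb EU^4=3\lambda^2+O(\lambda)$ and $\mathbb E|U|^5=O(\lambda^{5/2})$. The coefficient of $1/\lambda$ is therefore $\frac{v+1}2-\frac43+\frac34=\frac v2-\frac1{12}$.

For part 3, fix $y$ with $|y-\lambda|\le\lambda^{3/4}$ and let $\rho_z=P_\lambda(y-z)/P_\lambda(y)$. Then $\mathbb E[Z\mid X+Z=y]=\mathbb E[Z(\rho_Z-1)]/\mathbb E\rho_Z$, and the denominator is at least $\Pr[Z=0]$.

Since $P_\lambda(x+1)/P_\lambda(x)=\lambda/(x+1)$, we have $\rho_z\le e^{C|z|\lambda^{-1/4}}$ for all $z$, and $\rho_z\ge e^{-C|z|\lambda^{-1/4}}$ for $|z|\le\lambda^{3/4}$. Hence $|\rho_z-1|\le C|z|\lambda^{-1/4}e^{C|z|\lambda^{-1/4}}$ for all $z$. By the geometric tails of $Z$, the numerator is $O(\lambda^{-1/4})$. ∎

For a rule $a$, define $\theta(y)=\ln\frac{a(y)}{y+1}$. Let $\varphi(t)=e^t-1-t$.

**Lemma 9 (Good Rules Are Close to Add-One).** If $\sup_{\lambda\ge b}R_a(\lambda)\le K$, then $|\theta(y)|\le C(y+1)^{-1/4}$ for all $y$, where $C$ depends on $b$ and $K$ but not on $a$.

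*Proof.* If $y+1\ge b$, take $\lambda=y+1$. Then $\Pr[Y=y]\ge\Pr[Z=0]P_\lambda(y)=\Omega(\lambda^{-1/2})$, and $\ell(\lambda,a(y))=\lambda\varphi(\theta(y))$. So $\varphi(\theta(y))=O(\lambda^{-1/2})$. The claim follows from $\varphi(t)=\Omega(\min\{t^2,|t|\})$. For the finitely many other $y$, the risk bound at $\lambda=b$ bounds $|\theta(y)|$. ∎

Write $\nabla^2F(y)=F(y+1)-2F(y)+F(y-1)$, and define

$$\mathcal DF(0)=F(0)-\frac r{1-r}\big(F(1)-F(0)\big),\qquad \mathcal DF(y)=F(y)-\frac v2\nabla^2F(y)\quad(y\ge1).$$

**Lemma 10 (Inverting the Noise).** If $F$ has polynomial growth, then $\mathbb E[\mathcal DF(Y)\mid X=x]=F(x)$.

*Proof.* Let $q(y)=\Pr[Z=y-x]$. Given $X=x$, the variable $Y$ has mass $q(0)/(1-r)$ at zero and mass $q(y)$ at each $y\ge1$. For $j\ge1$, the coefficient of $F(j)$ is thus $q(j)-\frac v2\nabla^2q(j)=\mathbf 1_{j=x}$. The coefficient of $F(0)$ is $(q(0)-rq(1))/(1-r)^2=\mathbf 1_{x=0}$. ∎

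## C Deferred Proofs for the Exact Minimax Constant

We use two facts from Appendices D and E, which do not depend on this appendix: $c_b\ge\frac12$, and $c_0(\ln40)\le\frac12$. With Lemma 7 they give $c_b(\infty)=\frac12$. Also, $c_b$ is finite because $R_+$ is continuous and tends to $\frac12$. It remains to prove the asymptotic formula in Theorem 2.

### C.1 Lower Bound

Fix a finitely supported prior $\mu$ on $[b,\infty)$. Draw $\lambda_1,\dots,\lambda_{d-1}$ independently from $\mu$. Set $\lambda_d=n-\sum_{i<d}\lambda_i$ and $p_i=\lambda_i/n$. For large $n/d$ we have $\lambda_d\ge n/2$ and $p\in\Delta_b$. Every estimator satisfies

$$n\,\mathrm{KL}(p\|\mathcal A(x))=\sum_{i\le d}\ell(\lambda_i,n\mathcal A(x)_i)\ge\sum_{i<d}\ell(\lambda_i,n\mathcal A(x)_i).$$

Fix $i<d$ and $s>0$, and condition on the $\lambda_j$ with $j\ne i,d$. This fixes $N=\lambda_i+\lambda_d\ge n/2$. Replace $x_d\sim\mathrm{Poi}(N-\lambda_i)$ by an independent $\mathrm{Poi}(N)$ variable. By Pinsker's inequality, this changes the joint law by $O(n^{-1/2})$ in total variation. As $\ell_s$ is bounded on the support of $\mu$, its expectation changes by $o(1)$.

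The other counts are now independent of $(\lambda_i,x_i)$. So $n\mathcal A(x)_i$ is an $(\varepsilon,\delta)$-DP estimate computed from $x_i$, and Lemma 6 gives

$$\mathbb E\,\ell_s(\lambda_i,n\mathcal A(x)_i)\ge\mathbb E\,\ell_s(\lambda,a_\mu(Y))-o(1),$$

uniformly in $i$ and $\mathcal A$. Average over $i$, integrate over $s$, and apply Fatou's lemma. This gives $\liminf\frac n{d-1}\mathrm{opt}_b\ge B_\varepsilon(\mu)$. Lemma 7 completes the lower bound. ∎

### C.2 Upper Bound

**Lemma 11.** The infimum defining $c_b(\varepsilon)$ is unchanged if we require $a(y)=y+1$ for all sufficiently large $y$.

*Proof.* Fix $\eta\in(0,1)$ and a rule $a$ with $\sup_{\lambda\ge b}R_a\le c_b+\eta$. Let $\chi$ equal $0$ on $[0,T]$ and $1$ on $[2T,\infty)$, and be linear in between. Put $\tilde a(y)=(1-\chi(y))a(y)+\chi(y)(y+1)$. By convexity,

$$R_{\tilde a}(\lambda)\le(1-\chi(\lambda))R_a(\lambda)+\chi(\lambda)R_+(\lambda)+\mathbb E\Big[|\chi(Y)-\chi(\lambda)|\big(\ell(\lambda,a(Y))+\ell(\lambda,Y+1)\big)\Big].$$

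For large $T$ the first two terms total at most $c_b+\eta$, since $R_+\to\frac12\le c_b$. In the last term, the event $|\chi(Y)-\chi(\lambda)|\le\eta$ contributes $O(\eta)$.

Outside that event, $|Y-\lambda|\ge\eta T$ and $\min\{Y,\lambda\}<2T$. These imply $|Y-\lambda|\ge\eta(\lambda+T)/5$, which has probability exponentially small in $\lambda+T$. The losses are polynomially bounded by Lemma 9. So this contribution tends to zero as $T\to\infty$, uniformly in $\lambda$. ∎

Run Algorithm 1 with such a rule, whose risk on $[b,\infty)$ is at most $c_b+\eta$. The largest $np_i$ is at least $n/d$, so its risk is $\frac12+o(1)$ by Lemma 8. By (1),

$$n\,\mathbb E\,\mathrm{KL}(p\|\mathcal A(x))\le(d-1)(c_b+\eta)+\tfrac12+o(1)-\mathbb E\,\ell(n,S).$$

If $d\ge n^{1/4}$, the term $\frac12$ is $o(d)$. If $d<n^{1/4}$, then $\mathbb E|S-\sum_ix_i|=O(d)=o(\sqrt n)$. In that case $(S-n)/\sqrt n$ is asymptotically standard normal along any sequence of distributions $p$. Hence $\ell(n,S)$ converges in law to half a squared standard normal, and Fatou's lemma gives $\mathbb E\,\ell(n,S)\ge\frac12-o(1)$. Letting $\eta\to0$ proves Theorem 2. ∎

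### C.3 Proof of Proposition 5

**Lower bound.** Randomly permuting the sample preserves privacy and risk, so we may assume that the estimator sees only the histogram. Use the prior and conditioning of Section C.1. The counts $x_j$ with $j\ne i,d$, and hence $W=x_i+x_d$, are independent of $\lambda_i$. Given these counts, $x_i\sim\mathrm{Bin}(W,\lambda_i/N)$.

By Le Cam's Poisson approximation, this law is within total variation $W\lambda_i^2/N^2+\lambda_i|W/N-1|$ of $\mathrm{Poi}(\lambda_i)$. That bound has expectation $O(n^{-1/2})$. Changing $x_i$ by one with $W$ fixed is a single replacement. So Lemma 6 applies, treating values $x_i>W$ as $W$, and the proof finishes as before.

**Upper bound.** Draw $N'\sim\mathrm{Poi}(n-n^{2/3})$ independently of the data. If $N'>n$, output the uniform distribution, which costs $o(1/n)$ in expectation. Otherwise run Algorithm 1 at level $\varepsilon/2$ on the first $N'$ samples. This is $\varepsilon$-DP under replacement. The expected counts are at least $b(1-o(1))$, and the rules of Lemma 11 have continuous risk, so Section C.2 applies.

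For $d=2$, the count $x_1$ has sensitivity one and determines $x_2=N'-x_1$. We may therefore use the noise $(Z,-Z)$ at level $\varepsilon$. Section C.2 did not use independence of the noise across symbols. ∎

## D Deferred Proofs for Threshold Lower Bounds

### D.1 The Information Inequality

**Lemma 12.** Fix $b\ge0$. There are constants $C,\Lambda$ with the following property. Let $\varepsilon\in[1,\infty]$, and let $a$ satisfy $\sup_{\lambda\ge b}R_a\le1$. Then $m(\lambda)=\lambda\,\mathbb E\theta(Y)$ satisfies, for all $\lambda\ge\Lambda$,

$$R_a(\lambda)\ge\frac12+\frac{v-1/6}{2\lambda}+m'(\lambda)+(1-C\lambda^{-1/4})\frac{m(\lambda)^2}{2\lambda}-C\lambda^{-5/4}.\tag{6}$$

*Proof.* By Lemma 9, $\theta$ is bounded. So $m$ is smooth, and $m'(\lambda)=\mathbb E[(X+1-\lambda)\theta(Y)]$. We also have

$$\ell(\lambda,a(y))-\ell(\lambda,y+1)=(y+1-\lambda)\theta(y)+(y+1)\varphi(\theta(y)).$$

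Taking expectations gives

$$R_a=R_++m'+\mathbb E[(Y-X)\theta(Y)]+\mathbb E[(Y+1)\varphi(\theta(Y))].$$

Let $\sigma^2=\mathbb E[\theta(Y)^2]$. On $\mathcal E$ we have $Y+1=\lambda(1+O(\lambda^{-1/4}))$ and $\theta(Y)=O(\lambda^{-1/4})$. By Lemma 8(1), the last term is therefore at least $(1-O(\lambda^{-1/4}))\lambda\sigma^2/2-O(\lambda^{-10})$.

On $\mathcal E$ we also have $Y-X=Z$. Conditioning on $X+Z$ and using Lemma 8(3),

$$\big|\mathbb E[(Y-X)\theta(Y)]\big|\le O(\lambda^{-1/4})\,\sigma+O(\lambda^{-10})\le\lambda^{3/4}\sigma^2+O(\lambda^{-5/4}).$$

Combine these bounds with Lemma 8(2) and $\sigma^2\ge m^2/\lambda^2$. ∎

### D.2 Lower Bound below $\varepsilon_*$

**Proposition 13.** For every $b\ge0$ and every $\varepsilon$, we have $c_b(\varepsilon)\ge\frac12$. If $\kappa^2:=v-\frac16>0$, with $\kappa>0$, then $c_b(\varepsilon)-\frac12=\Omega_b(e^{-2\pi/\kappa})$.

*Proof.* By monotonicity we may assume $\varepsilon\ge1$. Take a rule $a$ and put $\eta=\sup_{\lambda\ge b}R_a-\frac12$. We may assume $\eta\le\frac12$. Enlarge $\Lambda$ in Lemma 12 so that $\Lambda\ge b+1$ and $C\Lambda^{-1/4}\le\frac12$. With $\tilde m(t)=m(\Lambda e^t)$, multiplying (6) by $\lambda$ gives

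$$\eta\Lambda e^t\ge\frac{v-1/6}2+\tilde m'+\alpha\frac{\tilde m^2}2-\frac{e^{-t/4}}2,\qquad \alpha:=1-\frac{e^{-t/4}}2.$$

Multiply by $u^2$, where $u(t)=\sin(\pi t/T)$, and integrate over $[0,T]$. Integration by parts turns $u^2\tilde m'$ into $-2uu'\tilde m$. Completing the square gives

$$-2uu'\tilde m+\tfrac\alpha2u^2\tilde m^2\ge-2u'^2/\alpha\ge-2u'^2(1+e^{-t/4}).$$

We have $\int u^2=T/2$ and $\int u'^2=\pi^2/(2T)$. The bounds $|u'|\le\pi/T$ and $|u|\le\pi t/T$ give $\int(2u'^2+u^2/2)e^{-t/4}\le72\pi^2/T^2$. Therefore

$$\eta\Lambda\int_0^Tu^2e^t\,dt\ge\frac{(v-1/6)T}4-\frac{\pi^2}T-\frac{72\pi^2}{T^2}.\tag{7}$$

The integral grows exponentially in $T$, so letting $T\to\infty$ gives $\eta\ge0$.

If $v>\frac16$, take $T=2\pi/\kappa+37$. Then $\frac{\kappa^2}4=\frac{\pi^2}{(T-37)^2}\ge\frac{\pi^2}{T^2}(1+\frac{74}T)$, so the right side of (7) is at least $2\pi^2/T^2$. Since $|u|\le\pi(T-t)/T$, the integral is at most $2\pi^2e^T/T^2$. Hence $\eta\ge\Lambda^{-1}e^{-37}e^{-2\pi/\kappa}$. ∎

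### D.3 Lower Bound on the Whole Simplex

Let $\psi$ be the digamma function. We use the standard bounds

$$-\frac1{12k^2}\le\psi(k)-\ln k+\frac1{2k}\le-\frac1{12k^2}+\frac1{120k^4}\qquad(k>0).\tag{8}$$

**Proposition 14.** $c_0(\ln16)>\frac12$.

*Proof.* Put $\beta=\frac56$. Let $\mu_t$ be the finite measure consisting of a unit atom at zero and the density $\lambda^{\beta-1}e^{-t\lambda}/\Gamma(\beta)$. It suffices to show that $\inf_a\int(R_a-\frac12)\,d\mu_t>0$ for small $t>0$.

Let $f_t(x)=\int P_\lambda(x)\,d\mu_t$, and let $\bar a_t(x)$ be the posterior mean given $X=x$. By (5),

$$\int(R_a-\tfrac12)\,d\mu_t=\underbrace{\int\big(\mathbb E\,\ell(\lambda,\bar a_t(X))-\tfrac12\big)d\mu_t}_{\text{sampling term}}+\underbrace{\sum_{x,y}f_t(x)\Pr[Y=y\mid X=x]\,\ell(\bar a_t(x),a(y))}_{\text{privacy term}}.$$

**Sampling term.** First omit the atom. Put $k=x+\beta$ and $h(x)=\frac{\Gamma(x+\beta)}{x!\,\Gamma(\beta)}$. The count $x$ has mass $h(x)(1+t)^{-k}$, and the total mass is $t^{-\beta}$. The posterior is a gamma distribution, whose Bayes loss is

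$$\frac{k(\psi(k+1)-\ln k)}{1+t}\ge\frac1{1+t}\Big(\frac12-\frac1{12k}\Big).$$

Moreover $\sum_x\frac{h(x)}{x+\beta}=\int_0^1u^{\beta-1}(1-u)^{-\beta}du=2\pi$. Without the atom, the sampling term is thus at least $-\frac12t^{1-\beta}-\frac\pi6$.

The atom adds one unit of mass and divides $\bar a_t(0)$ by $2+o(1)$. This raises the Bayes loss by $\beta\ln2+o(1)$. So as $t\to0$, the sampling term has lower limit at least $-\frac\pi6+\frac56\ln2-\frac12>-0.446$.

**Privacy term.** As $t\to0$, the pair $(f_t(x),\bar a_t(x))$ tends to $(2,\frac5{12})$ for $x=0$, and to $(h(x),x+\beta)$ for $x\ge1$. All summands are nonnegative. We may therefore keep finitely many, minimize over each $a(y)$, pass to the limit, and then enlarge the retained set. Each minimum is attained at the weighted mean, by (5).

For $y=0,1$ keep $x=0,1,2$, whose posterior means are $(\frac5{12},\frac{11}6,\frac{17}6)$.

- For $y=0$ the weights are $\frac{16}{17}(2,\frac5{96},\frac{55}{18432})$, and the minimum exceeds $0.068$.
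- For $y=1$ the weights are $\frac{15}{17}(\frac18,\frac56,\frac{55}{1152})$, and the minimum exceeds $0.093$.

For $y\ge2$, pair $x=y-z$ with $x=y+z$, where $1\le z<y$. The sequence $h$ decreases to zero, and $\ell(k-z,a)+\ell(k+z,a)\ge z^2/k$ for all $a$ and all $k>z$. So the pair contributes at least $\Pr[Z=z]z^2$ times

$$\frac{h(y+z)}{y+\beta}\ge\frac{h(y+z)}{y+z-1+\beta}=6\big(h(y+z-1)-h(y+z)\big).$$

The sum over $y>z$ telescopes to $6h(2z)$. The values $z=1,2$ thus contribute at least $6\cdot\frac{15}{17}\big(\frac{h(2)}{16}+\frac{h(4)}{64}\big)>0.309$.

Finally, $0.068+0.093+0.309-0.446>0$. ∎

## E Deferred Proofs for Threshold Upper Bounds

### E.1 Local Certificates

Let $E_1$ be the exponential integral, and put

$$G(\lambda)=e^\lambda E_1(\lambda)=\int_0^\infty\frac{e^{-t}}{\lambda+t}\,dt.$$

The function $G$ is convex and satisfies $G'=G-1/\lambda$. The function $\lambda G(\lambda)$ increases from the value $0$ at $\lambda=0$. We use the standard values $G(1)=0.59634\ldots$ and $G(2)=0.36132\ldots$.

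**Lemma 15.** Let $(M_y)_{y\ge0}$ and $(\xi_y)_{y\ge0}$ be bounded sequences, and put $M_{-1}=0$. Define

$$A(y)=y+\tfrac12+M_{y-1}+\xi_y,\qquad L(y)=\psi(y+1)+\frac{M_y}{y+1}.$$

If $\exp(\mathcal DL)\le a\le\mathcal DA$ pointwise, then $R_a(\lambda)\le\frac12+\mathbb E\xi_X-\lambda e^{-\lambda}G(\lambda)$ for all $\lambda\ge0$.

*Proof.* Lemma 10 gives $R_a(\lambda)\le\lambda\ln\lambda-\lambda+\mathbb EA(X)-\lambda\,\mathbb EL(X)$. Shifting the Poisson index gives $\lambda\,\mathbb E\frac{M_X}{X+1}=\mathbb EM_{X-1}$. Also $\mathbb E\psi(X+1)=\ln\lambda+E_1(\lambda)$, since both sides have derivative $(1-e^{-\lambda})/\lambda$ and limit $\psi(1)$ at zero. Substituting these identities proves the claim. ∎

Below we write $k=y+1$ and call $\ln\mathcal DA-\mathcal DL$ the *slack*.

### E.2 Upper Bound at $\varepsilon_*$

Here $v=\frac16$ and $r=7-4\sqrt3$. Take $M_y=\frac12+\frac1{11(k+1)}$, $\xi_0=\frac{13}{22}$, and $\xi_y=0$ otherwise. Then

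$$A=k+\frac1{11k},\qquad L=\psi(k)+\frac1{2k}+\frac1{11k(k+1)}.$$

For $k\ge2$, computing second differences gives

$$\mathcal DA=k(1+\zeta)=a_*(y),\qquad \zeta=\frac1{11k^2}-\frac1{66k^2(k^2-1)},$$

$$\mathcal DL=L+\frac1{12(k^2-1)}-\frac1{22(k-1)k(k+1)(k+2)}.$$

Apply (8), together with $\ln(1+\zeta)\ge\zeta-\frac1{242k^4}$ and $\frac1{120}+\frac1{242}<\frac1{80}$. This yields

$$k^2(k+1)\,(\ln\mathcal DA-\mathcal DL)\ge\frac1{11}-\frac{13}{132(k-1)}-\frac{k+1}{80k^2}+\frac k{22(k-1)(k+2)}.$$

At $k=2$ the right side is $0.0057\ldots$. For $k\ge3$, the sum of its first three terms is increasing in $k$ and exceeds $0.03$.

At $k=1$ we have $\frac r{1-r}<0.078$. So $\mathcal DA(0)>\frac{12}{11}-0.078>1$, while $\mathcal DL(0)<L(0)<-0.03$. Altogether,

$$\ln\mathcal DA-\mathcal DL\ge\frac1{400k^3}\qquad\text{for all }k\ge1,\tag{9}$$

and the rule (2) satisfies the hypothesis of Lemma 15. For $\lambda\ge1$ we conclude that

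$$R_{a_*}(\lambda)\le\tfrac12+e^{-\lambda}\big(\tfrac{13}{22}-G(1)\big)<\tfrac12.$$

Together with Proposition 13 and monotonicity, this proves the first statement of Theorem 3. ∎

### E.3 Upper Bound just below $\varepsilon_*$

Let $v=\frac16+\kappa^2$ with $0<\kappa\le\gamma$, where $\gamma\le\frac1{200}$ is a sufficiently small absolute constant. All implied constants in this subsection are absolute and independent of $\gamma$. Define

$$K=\exp\Big(\frac4\kappa\arctan\frac\gamma\kappa\Big),\qquad g(t)=\begin{cases}\kappa\tan\big(\arctan\frac\gamma\kappa-\frac\kappa2\ln t\big),&1\le t\le K,\\ -\gamma,&t>K.\end{cases}$$

Then $g$ decreases continuously from $\gamma$ to $-\gamma$, and $K\ge e^{2\pi/\kappa-4/\gamma}$. On $[1,K]$,

$$g'(t)=-\frac{\kappa^2+g(t)^2}{2t},\qquad |g'(t)|\le\frac\gamma t,\qquad |g''(t)|\le\frac\gamma{t^2}.\tag{10}$$

Let $A,L$ be as in Section E.2, and write $\mathcal D_*$ for the operator at $\varepsilon_*$. Put $\tilde A=A+g(k)$ and $\tilde L=L+g(k+1)/k$. We compare the slack of $(\tilde A,\tilde L)$ at level $\varepsilon$ with (9).

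1. **If $k=1$.** The parameter $r$ changes by $O(\kappa^2)$, so the slack changes by $O(\gamma)$.

2. **If $2\le k\le K-2$.** We have $\mathcal D=\mathcal D_*-\frac{\kappa^2}2\nabla^2$, $\mathcal D_*A=k+O(1/k)$, $\nabla^2A=O(k^{-3})$ and $-\nabla^2L=k^{-2}+O(k^{-4})$. Taylor expansion gives
$$\ln\mathcal D\tilde A-\ln\mathcal D_*A=\frac{g(k)}k-\frac{g(k)^2}{2k^2}+O(\gamma k^{-3}),$$
$$\mathcal D\tilde L-\mathcal D_*L=\frac{g(k)}k+\frac{g'(k)}k+\frac{\kappa^2}{2k^2}+O(\gamma k^{-3}).$$
The main terms agree by (10). So the slack changes by $O(\gamma k^{-3})$.

3. **If $k>K-2$.** Using only $|g|\le\gamma$ and $|g'(t)|\le\gamma/t$, both differences above equal $g(k)/k+O(\gamma k^{-2})$. So the slack is at least $-O(\gamma k^{-2})$.

For small $\gamma$, (9) keeps the slack nonnegative in the first two cases. Now add $1/K$ to $\tilde A$. This increases the slack everywhere. In the third case the increase is at least $\frac1{2kK}\ge\frac1{4k^2}$, which makes the slack nonnegative there too.

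The resulting pair has the form of Lemma 15, with

$$M_y=\tfrac12+\tfrac1{11(k+1)}+g(k+1),\qquad \xi_y=\tfrac1K+\big(\tfrac{13}{22}+\gamma\big)\mathbf 1_{y=0}.$$

Since $\frac{13}{22}+\gamma<G(1)$, we obtain for every $b\ge1$

$$c_b(\varepsilon)\le\frac12+\frac1K\le\frac12+e^{4/\gamma}e^{-2\pi/\kappa}.$$

This matches Proposition 13 and completes the proof of Theorem 3. ∎

### E.4 Upper Bound on the Whole Simplex

At $\varepsilon=\ln40$ we have $\frac r{1-r}=\frac1{39}$ and $\frac v2=\frac{40}{1521}$. Take

$$M_0=-0.16,\quad M_1=0.478,\quad M_y=0.2\ \ (y\ge2),\qquad \xi_1=0.638,\quad \xi_2=-0.278,$$

with all other $\xi_y$ zero. Then $A(0)=0.5$, $A(1)=1.978$, and $A(y)=y+0.7$ for $y\ge2$. Direct evaluation verifies the first three conditions of Lemma 15 for the rule (3).

| $y$ | $\exp(\mathcal DL(y))$ | $a(y)$ | $\mathcal DA(y)$ |
|---|---|---|---|
| 0 | $<0.4616$ | $0.462$ | $>0.4621$ |
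| 1 | $<1.9937$ | $1.995$ | $>1.9978$ |
| 2 | $<2.6906$ | $2.692$ | $>2.6926$ |

For $k\ge4$ we have $\mathcal DA=k-0.3=a(y)$ and

$$\mathcal DL=\psi(k)+\frac{0.2}k+\frac{40}{1521}\cdot\frac{k+0.6}{k(k^2-1)}.$$

Use (8) and $\ln(1-t)\ge-t-\frac{t^2}2-\frac{t^3}{3(1-t)}$ with $t=0.3/k$. The slack is then nonnegative provided that

$$\frac1{120k^2}+\frac{40}{1521}\cdot\frac{k(k+0.6)}{k^2-1}+0.045+\frac{0.009}{k-0.3}\le\frac1{12}.$$

The left side decreases in $k$ and is below $0.081$ at $k=4$. So Lemma 15 gives

$$R_a(\lambda)\le\tfrac12+\lambda e^{-\lambda}\big(0.638-0.139\lambda-G(\lambda)\big).$$

Since $G$ is convex, it lies above its tangent at $\lambda=2$:

$$G(\lambda)\ge1-G(2)-\big(\tfrac12-G(2)\big)\lambda\ge0.638-0.139\lambda.$$

Thus $R_a\le\frac12$ on $[0,\infty)$, and (1) gives the error bound $d/(2n)$.

Finally, $c_0$ is non-increasing, right-continuous and at least $\frac12$. The set where it equals $\frac12$ is therefore an interval $[\varepsilon_0,\infty]$. This interval contains $\ln40$, and by Proposition 14 it does not contain $\ln16$. This proves Theorem 4. ∎
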